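# A SHORT PROOF OF FONG'S RECURSION FOR CAPACITY INSTALLATION WITH CONVERSION

Claude

*Autonomous unpublished manuscript*

**Abstract** Fong gave a dynamic program with $(n-1)$-dimensional states for installing and converting $n$ types of equipment. His model has concave non-decreasing costs, non-decreasing demands, no initial capacity and no backlogging. We prove that the program is correct for every $n$, together with his reductions of the state space, without using extreme points of flow polyhedra or an analysis of cases. A plan is carried out one operation at a time. An induction then shows that each operation can be omitted or made to supply the whole stock of the receiving type. The only fact about minimization needed is that a concave function on an interval is least at an endpoint.

## 1. Introduction

A firm facing growing demand for several types of equipment can buy new capacity or convert idle capacity of another type. Fong [4], building on Fong and Rao [5], studied the cheapest way of doing so when both activities have economies of scale. His main result, which he does not state as a numbered theorem, has three parts:

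1. The problem is solved by a recursion over the periods at which some type has no idle capacity.
2. Each subproblem in the recursion reduces to a list of fully determined candidates, whose number is bounded in terms of $n$ alone.
3. For integer, even or constant demand increments, the states lie in explicit finite sets.

The proof in [4] places an optimum at an extreme point, identifies extreme points with cycle-free flows, and uses the single source of the network to limit the inflows at each node. The subproblems are then treated by cases for $n=2$ and outlined for $n=3$. A further cycle argument handles constant increments.

The underlying structure is classical. It goes back to the zero-inventory property of Wagner and Whitin [9], the exact requirements and single-source flows of Zangwill [10], [11], and the Leontief models of Veinott [8]. Extreme flows are also the basis of the conversion algorithms of Lee and Luss [7] and the concave-cost flow algorithms of [1] and [3]. Lot sizing with one-way conversion is studied in [6].

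We obtain all three parts from one two-term recurrence, equation (5) below. The device is due to Bellman [2, Chapter I], who showed for a one-dimensional allocation process that convex returns give a convex value function and all-or-nothing decisions. Our contribution is to arrange Fong's problem so that this device applies and replaces the network theory.

The problem is formulated in §2. The induction is given in §3 and the theorem is deduced in §4. An example follows in §5, and §6 treats maintenance costs and the limits of the method.

## 2. Problem Formulation

### 2.1. Statement of problem

There are $n$ types of equipment and $T$ periods. Each period brings a known nonnegative increment in the demand for each type. It must be covered in that period by idle capacity, installation or conversion. There is no idle capacity at the beginning or the end. The total cost is to be minimized.

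### 2.2. Mathematical formulation

Let $J=\{1,\dots,n\}$ and let $e_1,\dots,e_n$ be the unit vectors. We treat installation as conversion from a fictitious type $0$, and put $e_0=0$. A *transfer* $j\to i$ has a receiver $i\in J$ and a supplier $j\in J\cup\{0\}$, with $j\ne i$. For period $t$ define

- $r_t\in\mathbb R^n_+$, the vector of demand increments $r_{it}$;
- $I_t$, the vector of idle capacities $I_{it}$ at the end of the period;
- $y_{jit}$, the amount of the transfer $j\to i$, and $H_{jit}(y_{jit})$, its cost.

Each $H_{jit}$ is concave, nonnegative and non-decreasing on $[0,\infty)$. A jump at zero, that is, a fixed charge, is allowed. After subtracting constants we may assume $H_{jit}(0)=0$. Write $R(s,t)=r_s+\dots+r_t$, an empty sum being zero.

Problem P is to minimize

$$\sum_{t=1}^T\sum_{j\to i}H_{jit}(y_{jit}) \tag{1}$$

subject to

$$I_t=I_{t-1}+\sum_{j\to i}y_{jit}(e_i-e_j)-r_t\qquad(1\le t\le T), \tag{2}$$

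$$I_0=I_T=0,\qquad I_t\ge0,\qquad y_{jit}\ge0. \tag{3}$$

A feasible solution is called a *plan*. Installing $r_t$ in each period $t$ gives one.

## 3. Properties of Optimal Plans

### 3.1. Sequential representation

Take any plan. If the positive conversions of a period contain a directed cycle, subtract the least amount on the cycle from each of its conversions. This preserves every $I_t$, does not raise the cost, and removes a positive variable. We may therefore assume there are no such cycles.

In each period, order the types so that every positive conversion goes from an earlier type to a later one. List the positive transfers in the order of their receivers, and close the period with the *withdrawal* of $r_t$. Joining the periods gives a list of steps acting on a *stock* vector, initially $0$, with this property:

(∗) Within a period, each type receives all its transfers before it gives anything up.

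The stock of type $i$ thus rises from $I_{i,t-1}\ge0$ and then falls to $I_{it}\ge0$, so it is never negative. Conversely, any nonnegative amounts for the listed transfers define a plan, provided the stock stays nonnegative and ends at $0$.

### 3.2. All-or-nothing transfers

**Lemma 1.** *Fix a finite list of transfers and withdrawals. The transfer amounts are free and nonnegative, and the stock starts at $0$ and must stay nonnegative. Every reachable final stock can be reached at minimum cost in such a way that each positive transfer enters a type whose stock is zero just before it.*

**Proof:** For $d\in\mathbb R^n_+$, let $V_k(d)$ be the infimum of the cost of reaching $d$ in the first $k$ steps, with $V_k(d)=\infty$ if this is impossible. We show by induction that $V_k$ is concave and that its finite values are attained in the stated way.

For functions with values in $[0,\infty]$, concavity means the usual inequality with weights strictly between $0$ and $1$. It is preserved by sums, minima and affine substitutions.

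The function $V_0$ is $0$ at the origin and $\infty$ elsewhere. It is concave because the origin is not interior to any segment in $\mathbb R^n_+$.

If step $k$ withdraws $r_t$, then

$$V_k(d)=V_{k-1}(d+r_t), \tag{4}$$

and both assertions carry over.

If step $k$ is a transfer $j\to i$ with cost function $H$, then

$$V_k(d)=\inf_{0\le\theta\le d_i}\{H(\theta)+V_{k-1}(d-\theta e_i+\theta e_j)\}.$$

The expression in braces is concave in $\theta$, so it is least at $\theta=0$ or $\theta=d_i$. Hence

$$V_k(d)=\min\{V_{k-1}(d),\ H(d_i)+V_{k-1}(\pi_{ji}d)\}, \tag{5}$$

where $\pi_{ji}d=d-d_ie_i+d_ie_j$. The map $\pi_{ji}$ is linear and sends $\mathbb R^n_+$ into itself. So both terms of (5) are concave in $d$, and so is their minimum. In the first term the transfer is zero. In the second, the preceding stock $\pi_{ji}d$ has $i$th coordinate zero. The induction hypothesis supplies the earlier amounts. ∎

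Let $E_t$ be the finite set of vectors

$$\sum_{\tau>t}\ \sum_{k\in J}r_{k\tau}\,e_{g(k,\tau)},\qquad g(k,\tau)\in J\cup\{0\}. \tag{6}$$

In such a vector, each future increment is held whole in one type or is not held at all.

**Lemma 2.** *Every plan can be replaced, at no greater cost, by a plan with the following properties.*

*(a) In each period $t$, the positive conversions contain no directed cycle. Each type $i$ receives at most one positive transfer, and none if $I_{i,t-1}>0$.*

*(b) $I_t\in E_t$ for every $t$.*

**Proof:** Apply Lemma 1 to the list of §3.1, with final stock $0$. No transfer is added to the list, so no cycle appears. By (∗), a type's stock cannot fall until it has received all its transfers for the period. Each positive transfer finds that stock at zero, and (a) follows.

For (b), read the list backwards from the final stock $0\in E_T$. Undoing the withdrawal of $r_t$ takes $E_t$ into $E_{t-1}$. Undoing a positive transfer applies $\pi_{ji}$, which only replaces $e_i$ by $e_j$ in (6). So every stock reached after exactly $t$ withdrawals lies in $E_t$. ∎

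## 4. The Dynamic Programming Algorithm

### 4.1. Recursive relations

Put $S_T=\{0\}$. For $t<T$, let $S_t$ be any finite set of nonnegative vectors, each with a zero coordinate, that includes every vector of $E_t$ with a zero coordinate. The zero coordinate is what makes the states $(n-1)$-dimensional. Fong's choices of $S_t$ are recovered in §4.4. His relations [4, (8) and (9)] are

$$f_T(0)=0,\qquad f_u(\alpha)=\min_{u<v\le T}\ \min_{\beta\in S_v}\{c_{uv}(\alpha,\beta)+f_v(\beta)\}, \tag{7}$$

for $u=T-1,\dots,0$ and $\alpha\in S_u$. At $u=0$ only $\alpha=0$ is needed. Thus $f_0(0)$ is the length of a shortest path from $(0,0)$ to $(T,0)$ through vertices $(t,\alpha)$. The edge costs $c_{uv}$ are defined next.

### 4.2. Subproblems

A *pattern* for $\alpha$ assigns one supplier $s(i)$ to each type $i$ with $\alpha_i=0$, without forming a directed cycle. There are at most $n^n$ patterns. All transfers of a pattern take place in period $u+1$, and their amounts $q_i$ are to satisfy

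$$\alpha+\sum_{i:\,\alpha_i=0}q_i(e_i-e_{s(i)})=b,\qquad b=\beta+R(u+1,v). \tag{8}$$

For $\alpha_i=0$, coordinate $i$ of (8) reads
$$q_i=b_i+\sum_{k:\,s(k)=i}q_k.$$
Starting with the types that supply no other, this determines unique nonnegative amounts from $b$ in $O(n)$ additions. Call the pattern *admissible* if the remaining coordinates of (8) also hold. Define

$$c_{uv}(\alpha,\beta)=\min_{\text{admissible patterns}}\ \sum_{i:\,\alpha_i=0}H_{s(i),i,u+1}(q_i), \tag{9}$$

with value $\infty$ if there is none. These are the candidates of [4, §4.2], written for general $n$.

**Theorem.** *Under the assumptions of §2, for all $n$ and $T$ and any state sets as in §4.1, problem P has an optimal plan. Its cost is the value $f_0(0)$ given by (7) and (9), and the minimizing patterns along any shortest path form an optimal plan.*

**Proof:** An admissible pattern leads from $I_u=\alpha$ to $I_t=\beta+R(t+1,v)\ge0$ for $u<t\le v$. So every path of finite length gives a plan whose cost is that length.

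Conversely, take any plan and replace it as in Lemma 2. Mark each $t$ for which $I_t$ has a zero coordinate. Both $0$ and $T$ are marked, and (b) gives $I_t\in S_t$ at every mark.

Let $u<v$ be consecutive marks. For $u<t<v$ all coordinates of $I_t$ are positive, so by (a) nothing is transferred in periods $u+2,\dots,v$. By (a) and (2), the transfers of period $u+1$ form an admissible pattern for $(\alpha,\beta)=(I_u,I_v)$. Here a type with $\alpha_i=0$ that receives nothing is given supplier $0$ and amount $0$. The marks therefore give a path whose length is at most the cost of the plan.

Thus every plan costs at least $f_0(0)$. Since plans exist, $f_0(0)$ is finite, and a shortest path gives a plan of that cost. ∎

### 4.3. Remarks

*Comparison with earlier proofs.* The extreme-point argument has two familiar shortenings. One repeatedly shifts flow between two paths from the source. The other replaces the costs by supporting lines and takes a shortest-path tree. Both construct a tree in the network on all $nT$ type-period pairs, from which the amounts and the recursion must then be extracted. Lemma 1 varies one number at a time and constructs no such tree. Equation (5) gives attainment of the minimum, the single supplier, the zero coordinate and the exact amounts together. In particular, no compactness argument or integrality theorem is needed.

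*Conventions.* In [4], the idle capacities strictly between $u$ and $v$ must all be positive. We may set $c_{uv}=\infty$ when this fails, since the path constructed in the proof satisfies the condition. As with the edge costs actually computed in [4], $f_u(\alpha)$ for $u>0$ may exceed the true cost of continuing from $\alpha$. It is $f_0(0)$ that solves P.

*Number of candidates.* For $n=2$ there are 3 or 2 patterns, according as $\alpha$ has two zero coordinates or one. For $n=3$ there are 16, 8 or 3. Footnote 4 of [4] counts seven in the middle case, but two types with three possible suppliers each give nine assignments, of which only one is a cycle.

### 4.4. Simplifications

Fong's state sets can be read off from (6). Let $D_t$ be the sum of all increments after period $t$.

Suppose every increment is a multiple of $\delta>0$. Then every coordinate in (6) is a multiple of $\delta$ between $0$ and $D_t$, so $n(D_t/\delta+1)^{n-1}$ states suffice at stage $t$. The choice $\delta=1$ gives the state space of [4, §4.1], and $\delta=2$ gives the reduction for even increments.

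Suppose instead that $r_{kt}=\rho_k$ for all $t$. Then every coordinate in (6) has the form $\sum_k a_k\rho_k$ with $a_k\in\{0,\dots,T-t\}$. So $n(T-t+1)^{n(n-1)}$ states suffice. This is Lemma 2 of [4].

### 4.5. A recursion without subproblems

The proof of Fong's result is complete. Equation (5) also lets us dispense with patterns, by using one edge for each transfer. The move resembles the sending operation of [3].

Let $S_t$ consist of exactly the vectors of $E_t$ with a zero coordinate, and keep the vertices $(t,\alpha)$ with $\alpha\in S_t$. Take a vertex $(v,\beta)$, an index $0\le u\le\min(v,T-1)$ and a transfer $j\to i$. With $b=\beta+R(u+1,v)$, draw an edge

$$(u,\pi_{ji}b)\longrightarrow(v,\beta)\qquad\text{of length }H_{j,i,u+1}(b_i). \tag{10}$$

Its tail is a vertex, since $\pi_{ji}b$ lies in $E_u$ and has $i$th coordinate zero.

**Corollary.** *The optimal cost of P is the length of a shortest path from $(0,0)$ to $(T,0)$ along the edges (10).*

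**Proof:** An edge describes one transfer followed by the withdrawals of periods $u+1,\dots,v$, and it keeps the stock nonnegative. A path therefore gives a plan once repetitions of a transfer within a period are merged. Merging does not raise the cost, because a concave $H$ with $H(0)=0$ is subadditive.

Conversely, apply the proof of Lemma 2 to an optimal plan. Record the stock just before each positive transfer, together with the number of completed periods, and finish with $(T,0)$. By Lemma 1, consecutive records are joined by edges (10), whose total length is the cost of the plan. The first record is $(t,0)$ for some $t$ with $R(1,t)=0$, so an edge of length zero leads to it from $(0,0)$. ∎

At most $n^2T$ edges enter each vertex. For fixed $n$ and $T$ the number of edges is thus linear in the number of states, whereas (7) examines pairs of states. The lengths are nonnegative, so Dijkstra's algorithm applies.

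## 5. A Numerical Example

The example of [4, §5] has $n=2$, $T=3$ and all increments equal to 2. Installing $x>0$ units in period $t$ costs $0.8^{t-1}(4+5x)$ for type 1 and $0.8^{t-1}(5+3x)$ for type 2. The optimal plan reported there installs both types in period 1 and type 1 in period 3, and makes no conversions. Reading backwards from the final stock $(0,0)$, the all-or-nothing rule determines every amount.

| Step undone | Amount | Resulting stock | Cost |
|---|---|---|---|
| Withdrawal, period 3 | | $(2,2)$ | |
| Installation of type 1, period 3 | 2 | $(0,2)$ | 8.96 |
| Withdrawals, periods 2 and 1 | | $(4,6)$ | |
| Installation of type 2, period 1 | 6 | $(4,0)$ | 23 |
| Installation of type 1, period 1 | 4 | $(0,0)$ | 24 |

The total is 55.96, in agreement with [4].

## 6. Extensions

### 6.1. Maintenance costs

Suppose idle capacity incurs a nonnegative concave cost $G_t(I_t)$. The removal of cycles in §3.1 does not affect this cost. Equation (4) becomes $V_k(d)=G_t(d)+V_{k-1}(d+r_t)$, which is still concave. All the results therefore hold after adding $\sum_{t=u+1}^{v}G_t(\beta+R(t+1,v))$ to the edge costs (9) and (10).

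### 6.2. Extreme points

Lemma 1 of [4], which concerns every extreme point of (2)–(3), now follows as a consequence. An extreme point $z$ is the only plan that vanishes wherever $z$ does. Indeed, if $z'$ were another, then $z\pm\varepsilon(z'-z)$ would be plans for small $\varepsilon>0$. So $z$ is the unique minimizer of the sum of the variables that vanish at $z$. This is a cost allowed by §6.1, so Lemma 2 must return $z$ itself. Hence $z$ has properties (a) and (b).

### 6.3. Other variants

Fong also sketches, for $n=2$, variants of P with backlogging, initial capacities or negative increments. These lie outside the theorem, and we make no claim about them. Our induction uses nonnegative stocks and withdrawals, and a nonzero initial stock would make $V_0$ non-concave.

## 7. Conclusions

When a plan for P is written as a list of single operations, the least cost of reaching a given stock is concave after every step. Each transfer is then a choice between two endpoints. Fong's recursion, his subproblem candidates and his state reductions follow from this for every number of types, as does a shortest-path formulation with no subproblems.
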